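# Rigidity of the Constant Rank Constraint Qualification for Second-Order Cone and Semidefinite Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chieu, Trang and Yen recently characterized the constant rank constraint qualification (CRCQ) for affine second-order cone constraints. We ask how far from affine a constraint satisfying CRCQ can be. In nonlinear programming, CRCQ places no restriction on higher-order terms when the active gradients are in general position. We show that second-order and semidefinite cones behave in the opposite way. Consider a reduced semidefinite constraint of order $m\ge3$ that satisfies Robinson's condition and whose derivative has a generic range of dimension $k$. If $k\ge3$ and $(m,k)\ne(3,4)$, then CRCQ holds if and only if a $C^2$ change of variables makes the constraint exactly linear. The excluded dimensions are true exceptions, and we settle them as well. We obtain similar results for one second-order cone, without genericity, and for products of second-order cones in a range of dimensions.

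## 1. Introduction

Janin's constant rank constraint qualification (CRCQ) [10] covers two classical situations in nonlinear programming: linearly independent active gradients, and affine constraints. It also covers many others. For example, if more than $n$ constraints are active at a point of $\mathbb R^n$ and any $n$ of their gradients are independent, then CRCQ holds whatever the higher-order terms are.

Andreani et al. extended CRCQ to second-order cone and semidefinite programs [1], and then to reducible conic programs [2]. Their condition rests on the facial constant rank (FCR) property, which imposes one rank condition for each face of the reduced cone. By applying the constant rank theorem to one face at a time, they obtain a feasible curve in every linearized direction. They also show that the second-order term in the optimality conditions does not depend on the multiplier along critical directions. Weaker rank conditions with this consequence are studied in [2, 3].

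Chieu, Trang and Yen [8] examined a single affine second-order cone constraint. They showed that FCR can fail there, listed the cases in which CRCQ holds, and proved that it is equivalent to metric subregularity. Their affine setting looks like a small part of the nonlinear theory, and we ask whether it really is. *Does CRCQ admit constraints that are not linear constraints written in curvilinear coordinates?* To our knowledge, this question has not been considered.

We show that the answer is typically no. First, we characterize CRCQ for one nonlinear second-order cone constraint, extending [8, Theorem 4.4]. Next, we prove that CRCQ forces linearity for products of second-order cones with generic first-order data, in a range of dimensions and provided some linearized direction is active for all the cones. Our main result, Theorem 5.2, answers the question for semidefinite constraints with generic first-order data under Robinson's condition, in all dimensions. Whenever linearity is forced, the curves of [1, 2] can be replaced by a single diffeomorphism, and all multipliers of the reduced problem define the same Lagrangian function.

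The semidefinite proof uses the rank bounds of Pataki [14] and Barvinok [5]. One step adapts the classical argument that a determinantal representation is determined by its kernel sheaf; see [12] and its references. That theory presupposes a correspondence between points and kernels. FCR supplies only the dimensions of certain intersections, and most of our work goes into overcoming this difference.

Section 2 collects background material. Section 3 relates FCR to linearization. Sections 4 and 5 treat second-order cone and semidefinite constraints, respectively, and Section 6 lists remaining questions.

## 2. Preliminaries

This section fixes notation and states the results that we quote.

A $C^2$-cone reducible constraint [7, Definition 3.135] takes the following form near a feasible point $\bar x\in\mathbb R^n$:
$$\mathcal G(x)\in\mathcal C,\qquad \mathcal G(\bar x)=0. \tag{2.1}$$
Here $\mathcal G$ is of class $C^2$, and $\mathcal C$ is a closed convex pointed cone with nonempty interior in a Euclidean space $\mathbb E$. We work with (2.1), so our results apply to any choice of reduction mapping. We write $F\unlhd\mathcal C$ when $F$ is a face of $\mathcal C$, and put
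$$A:=\nabla\mathcal G(\bar x),\qquad L:=\operatorname{Im}A,\qquad L_x:=\operatorname{Im}\nabla\mathcal G(x).$$
We use the following conditions at $\bar x$; see [1, 2, 7].

- *Nondegeneracy* means that $L=\mathbb E$.
- *Robinson's constraint qualification* (RCQ) means that $L\cap\operatorname{int}\mathcal C\neq\emptyset$.
- *FCR* means that there is an open neighborhood $\mathcal V$ of $\bar x$ on which $\dim\nabla\mathcal G(x)^*(F^\perp)$ is constant for every $F\unlhd\mathcal C$.
- *CRCQ* means that FCR holds and $H(\bar x):=A^*(\mathcal C^*)$ is closed, where $\mathcal C^*$ is the polar cone.

Under RCQ the set $H(\bar x)$ is closed, so CRCQ and FCR coincide. Since $\dim\nabla\mathcal G(x)^*(F^\perp)=\dim L_x-\dim(L_x\cap\operatorname{span}F)$, FCR is equivalent to
$$\dim(L_x\cap\operatorname{span}F)=\dim(L\cap\operatorname{span}F)\quad\text{for all }F\unlhd\mathcal C,\ x\in\mathcal V. \tag{2.2}$$
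In that case $\dim L_x$ is constant and $L_x\to L$ as $x\to\bar x$.

Let $\mathcal Q_m=\{(y_0,y_r)\in\mathbb R\times\mathbb R^{m-1}\mid y_0\ge\|y_r\|\}$. Its faces are $\{0\}$, $\mathcal Q_m$, and the rays through points of $\operatorname{bd}^+(\mathcal Q_m):=\operatorname{bd}(\mathcal Q_m)\setminus\{0\}$. The space $\mathbb S^m$ of real symmetric matrices has dimension $t(m):=m(m+1)/2$. The faces of the semidefinite cone $\mathbb S^m_+$ are the sets $F_U=\{X\succeq0\mid\operatorname{Im}X\subset U\}$, where $U\subset\mathbb R^m$ is a subspace, and $\operatorname{span}F_U=\{X\in\mathbb S^m\mid \operatorname{Im}X\subset U\}$.

A statement holds for a *generic* $k$-dimensional subspace if it holds outside a proper algebraic subset of the Grassmannian, and hence on an open dense set of full measure. The real Grassmannian is Zariski dense in the complex one. Thus a property of generic complex subspaces holds for the complexification $L_{\mathbb C}$ of a generic real subspace $L$.

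**Fact 2.1** (Bertini theorems [9, 11, 15]). *Let $Z\subset\mathbb C^N\setminus\{0\}$ be an irreducible, locally closed algebraic set of codimension $\gamma$ that is invariant under nonzero scalars. Let $M$ be a generic $k$-dimensional subspace. Then $M$ is transversal to the smooth part of $Z$, and $Z\cap M=\emptyset$ if $k\le\gamma$. If $k-\gamma\ge2$, then $Z\cap M$ is irreducible of dimension $k-\gamma$; moreover, it is normal if $Z$ is normal, and it spans $M$ if $Z$ spans $\mathbb C^N$.*

**Fact 2.2** ([6, 9]). *Let $Z$ be an irreducible complex variety.*

*(i) If $Z$ is defined over $\mathbb R$, the real points in any neighborhood of a smooth real point are Zariski dense in $Z$.*

*(ii) A constructible subset of $Z$ with a Euclidean interior point contains a dense Zariski open set.*

**Fact 2.3.** *Let $\Gamma\subset\mathbb P^2$ be a smooth complex curve of degree $m$. Every section of $\mathcal O(1)|_\Gamma$ is the restriction of a linear form. If $m\ne3$, every section of $T_{\mathbb P^2}|_\Gamma$ is induced by a linear endomorphism of $\mathbb C^3$.*

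This follows from the Euler sequence and Bott's formula, which gives $H^1(\mathbb P^2,\mathcal O(1-m))=0$ and, for $m\neq3$, $H^1(\mathbb P^2,T_{\mathbb P^2}(-m))=0$; see [13, Chapter I, §1.1].

**Fact 2.4** ([5, 14]). *Let $r\ge1$, and let $\mathcal A\subset\mathbb S^m$ be an affine subspace with $\mathcal A\cap\mathbb S^m_+$ nonempty and bounded. Suppose that either $\operatorname{codim}\mathcal A<t(r+1)$, or $\operatorname{codim}\mathcal A=t(r+1)$ and $m\ge r+2$. Then $\mathcal A\cap\mathbb S^m_+$ contains a matrix of rank at most $r$.*

## 3. The Facial Constant Rank Property and Linearization

This section makes our question precise and gives two criteria for answering it.

**Definition 3.1.** The mapping $\mathcal G$ is *linearizable* at $\bar x$ if there is a local $C^2$ diffeomorphism $\Phi$ with $\Phi(0)=\bar x$, $\nabla\Phi(0)=I$, and $\mathcal G(\Phi(u))=Au$ for all $u$ near $0$. A subspace $L\subset\mathbb E$ is *rigid* for $\mathcal C$ if every constraint (2.1) that satisfies FCR and has $\operatorname{Im}\nabla\mathcal G(\bar x)=L$ is linearizable, in any number of variables.

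**Lemma 3.2.** *The following assertions are equivalent, and they imply FCR:*

*(i) $\mathcal G$ is linearizable at $\bar x$;*

*(ii) $L_x=L$ for all $x$ near $\bar x$;*

*(iii) $\mathcal G(x)\in L$ for all $x$ near $\bar x$.*

*Proof.* The chain rule gives (i)⇒(ii), and integration gives (ii)⇒(iii). Assume (iii), let $A^\dagger$ be the pseudoinverse of $A$, and put
$$\Psi(x):=A^\dagger\mathcal G(x)+(I-A^\dagger A)(x-\bar x).$$
Then $\nabla\Psi(\bar x)=I$ and $A\Psi=\mathcal G$, so (i) holds with $\Phi=\Psi^{-1}$. Finally, (ii) implies (2.2). ∎

**Remark 3.3.** Suppose that $\mathcal G$ is linearizable. Then $\Phi$ locally maps the linearized cone $\{u\mid Au\in\mathcal C\}$ onto the feasible set. Regarded as a constraint with target space $L$ and cone $L\cap\mathcal C$, (2.1) is nondegenerate. Two Lagrange multipliers for (2.1) differ by an element of $L^\perp$, so they define the same Lagrangian function near $\bar x$.

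In nonlinear programming, generic proper nonzero subspaces are not rigid.

**Counterexample 3.4.** Let $\mathcal C=\mathbb R^N_+$ and $1\le k<N$, and let all $k\times k$ minors of $A\in\mathbb R^{N\times k}$ be nonzero. Choose $w\notin L$, and put $\mathcal G(x)=Ax+x_1^2w$ and $\bar x=0$. The $k\times k$ minors of $\nabla\mathcal G(x)$ remain nonzero near $0$. Hence $\dim(L_x\cap\operatorname{span}F)=\max\{0,k-j\}$ for each face $F$ of codimension $j$. Thus FCR holds, but $\mathcal G$ is not linearizable.

The first criterion for rigidity uses only the one-dimensional faces.

**Proposition 3.5.** *If $L$ is spanned by extreme rays of $\mathcal C$, then $L$ is rigid.*

*Proof.* By (2.2), each extreme ray of $\mathcal C$ contained in $L$ is contained in $L_x$. Hence $L\subset L_x$. The dimensions agree, so Lemma 3.2 applies. ∎

For $\mathbb S^m_+$, this covers the Hankel matrices, the matrices with constant diagonal, and every sparsity pattern with free diagonal. However, a generic subspace of $\mathbb S^m$ of codimension at least $m$ contains no matrix of rank one. We therefore need a criterion that uses larger faces. Call a linear mapping $T:L\to\mathbb E$ *admissible for $L$* if
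$$TX\in L+\operatorname{span}F\quad\text{whenever }F\unlhd\mathcal C\text{ and }X\in L\cap F.$$

**Proposition 3.6.** *Suppose that FCR holds. For each $x\in\mathcal V$, the formula*
$$\beta_x\big(\nabla\mathcal G(x)d,\nabla\mathcal G(x)h\big):=\Pi_{L_x^\perp}\nabla^2\mathcal G(x)(d,h),$$
*where $\Pi$ denotes orthogonal projection, defines a symmetric bilinear mapping $\beta_x:L_x\times L_x\to L_x^\perp$. Each $\beta_x(\cdot,Y)$ is admissible for $L_x$. If $\beta_x=0$ for all $x$ near $\bar x$, then $\mathcal G$ is linearizable.*

*Proof.* Let $F\unlhd\mathcal C$ and $\nabla\mathcal G(x)d\in\operatorname{span}F$. The operator $\Pi_{F^\perp}\nabla\mathcal G(x+sh)$ is $C^1$ in $s$ and has constant rank. Its kernel therefore contains a $C^1$ curve $d(s)$ with $d(0)=d$. Differentiating at $s=0$ gives
$$\nabla^2\mathcal G(x)(d,h)\in L_x+\operatorname{span}F.$$
The choice $F=\{0\}$ shows that $\beta_x$ is well defined. The general case gives admissibility.

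Suppose that $\beta_x=0$ near $\bar x$. Choose $d_1,\dots,d_k$ such that the vectors $Ad_j$ form a basis of $L$. For small $h$ and $s\in[0,1]$, the matrix $W(s)$ with columns $\nabla\mathcal G(\bar x+sh)d_j$ is a basis matrix of $L_{\bar x+sh}$. By assumption, $W'=WB$ for a continuous matrix function $B$. For $w\in L^\perp$, the row vector $w^TW$ solves a linear differential equation with zero initial value, so it vanishes. Thus $L_{\bar x+h}=L$, and Lemma 3.2 applies. ∎

## 4. Rigidity for Second-Order Cone Constraints

This section begins with one constraint $g(x)\in\mathcal Q_m$, where $m\ge3$ and $g$ is $C^2$, under the natural reduction of [8]. If $g(\bar x)\neq0$, the reduced cone is $\{0\}$ or $\mathbb R_+$, and Proposition 3.5 shows that CRCQ is equivalent to linearizability of $\mathcal G$. At the vertex we have $\mathcal G=g$, and the answer is as follows.

**Theorem 4.1.** *Let $g(\bar x)=0$. Then CRCQ holds at $\bar x$ exactly in the following cases:*

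*(i) $\dim L\ge2$, $L\cap\operatorname{int}\mathcal Q_m\ne\emptyset$, and $g$ is linearizable;*

*(ii) $L=\mathbb Rv$ with $v\in\operatorname{bd}^+(\mathcal Q_m)$, and $g$ is linearizable;*

*(iii) $L\cap\operatorname{bd}^+(\mathcal Q_m)=\emptyset$, and $\nabla g$ has constant rank near $\bar x$.*

*Proof.* The set $H(\bar x)$ depends only on $A$. By [8, Theorem 4.1], it is closed if and only if $L$ meets $\operatorname{int}\mathcal Q_m$, or $L\cap\mathcal Q_m=\{0\}$, or $L$ is as in (ii).

*Case 1:* $L\cap\operatorname{bd}^+(\mathcal Q_m)=\emptyset$. Then $H(\bar x)$ is closed, and constant rank is necessary for FCR. Conversely, constant rank gives $L_x\to L$. By compactness of the unit sphere, $L_x$ misses $\operatorname{bd}^+(\mathcal Q_m)$ for $x$ near $\bar x$, and (2.2) follows.

*Case 2:* $L\cap\operatorname{bd}^+(\mathcal Q_m)\ne\emptyset$. Then $H(\bar x)$ is closed exactly when $L$ is as in (i) or (ii). In (i), the pointed cone $L\cap\mathcal Q_m$ has dimension $\dim L\ge2$, so its relative boundary spans $L$. This relative boundary lies in $\operatorname{bd}(\mathcal Q_m)$. Thus in both cases $L$ is spanned by extreme rays of $\mathcal Q_m$. Proposition 3.5 and Lemma 3.2 complete the proof. ∎

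In (iii), either $L\cap\mathcal Q_m=\{0\}$ or $L$ is a line through the interior. Outside these two situations, every constraint satisfying CRCQ at the vertex becomes one of the affine constraints of [8] after a change of variables.

**Example 4.2.** In [2, Example 3.1], the cone is $\mathbb S^2_+\cong\mathcal Q_3$, the point is $\bar x=0$, and
$$g(x)=\begin{pmatrix}x_1&x_1x_2\\x_1x_2&x_2+x_2^2\end{pmatrix}.$$
Here $L$ consists of the diagonal matrices, and $g$ does not take its values in $L$. Theorem 4.1 shows that CRCQ fails, as was found there by a rank computation.

For products, $L$ may contain no extreme ray of $\mathcal C$, and we use Proposition 3.6 instead.

**Theorem 4.3.** *Let $\mathcal C=\mathcal Q_{m_1}\times\dots\times\mathcal Q_{m_q}\subset\mathbb R^N$ with all $m_i\ge3$, and let $q+2\le k\le N-q$. If a generic $k$-dimensional subspace $L$ contains a vector $X^0$ with $X_i^0\in\operatorname{bd}^+(\mathcal Q_{m_i})$ for every $i$, then $L$ is rigid.*

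*Proof.* For $a\in\mathbb C^q$ and $X\in\mathbb C^N$, put
$$a\circ X:=(a_1X_1,\dots,a_qX_q),\qquad E_X:=\{a\circ X\mid a\in\mathbb C^q\}.$$
Let $Z$ be the set of nonzero $X\in\mathbb C^N$ whose blocks all satisfy $X_{i,0}^2=\sum_{j\ge1}X_{i,j}^2$. Quadric cones of rank at least three are irreducible and normal. Hence $Z$ is irreducible and normal. It has codimension $q$ and spans $\mathbb C^N$. For a complex subspace $M$ and $X\in M$, define
$$\delta(X):=\dim\{a\in\mathbb C^q\mid a\circ X\in M\}-1.$$

*Step 1.* Let $\mathcal Y$ be $\mathbb C^N\setminus\{0\}$ or $Z$. We claim that, for generic $M$ of dimension $k$ and every $\rho\ge1$,
$$\{X\in \mathcal Y\cap M\mid\delta(X)\ge\rho\}\ \text{ has codimension at least }2\rho\text{ in }\mathcal Y\cap M. \tag{4.1}$$
The vectors with exactly $z$ zero blocks have codimension at least $2z$ in $\mathcal Y$. For such a vector, $\dim E_X=q-z$ and $\delta(X)=z+j$, where $j=\dim(M\cap E_X)-1$. Among subspaces $M$ containing $X$, a given value $j\ge1$ either does not occur or occurs in codimension
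$$j\big(N-k-(q-z-1)+j\big)\ge2j.$$
So the pairs with $\delta(X)\ge\rho$ have codimension at least $2\rho$ in $\{(X,M)\mid X\in \mathcal Y\cap M\}$. Taking a generic fiber over the Grassmannian gives (4.1).

From now on, $M=L_{\mathbb C}$ satisfies (4.1) and the conclusions of Fact 2.1 for $Z$.

*Step 2.* We show that for each admissible $T$ there is $a\in\mathbb R^q$ with
$$TX-a\circ X\in L\quad\text{for all }X\in L. \tag{4.2}$$
The point $X^0$ is a smooth real point of the irreducible variety $Z\cap M$. For nearby real points $X$ of this variety, $\prod_i\mathbb R_+X_i$ is a face of $\mathcal C$, so $TX\in M+E_X$. These points are Zariski dense by Fact 2.2(i). On the open set where $\delta=0$, the space $M+E_X$ has constant dimension. Hence the inclusion holds on that whole set, with $T$ extended complex linearly.

On this set there is a unique $a(X)\in\mathbb C^q/\mathbb C\mathbf 1$ with $TX-a(X)\circ X\in M$, where $\mathbf 1=(1,\dots,1)$. The function $a(\cdot)$ is regular and homogeneous of degree zero. By (4.1) and normality, it extends to the irreducible projective variety $\mathbb P(Z\cap M)$, so it is constant. Since $Z\cap M$ spans $M$, taking real parts gives (4.2). The class of $a$ modulo $\mathbb R\mathbf 1$ is unique.

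*Step 3.* Let $\beta:L\times L\to L^\perp$ be symmetric and bilinear, with every $\beta(\cdot,Y)$ admissible. By Step 2, there is a linear mapping $a:L\to\mathbb R^q/\mathbb R\mathbf 1$ with
$$\beta(X,Y)\equiv a(Y)\circ X\pmod L.$$
Let $\rho\le q-1$ be its rank. If $X\in\operatorname{Ker}a$, symmetry gives $a(Y)\circ X\in L$ for all $Y$. So $\delta\ge\rho$ on $(\operatorname{Ker}a)_{\mathbb C}$, a nonzero subspace of codimension $\rho$ in $M$. By (4.1), $\rho=0$, and thus $\beta=0$.

Finally, suppose that FCR holds. The assumptions on $L$ also hold for $L_x$ when $x$ is near $\bar x$, because genericity is an open condition and $X^0$ persists by transversality. Step 3 gives $\beta_x=0$, and Proposition 3.6 applies. ∎

The upper bound on $k$ cannot be dropped.

**Counterexample 4.4.** Let $q=2$ and $L=(b_1,b_2)^\perp$, with $b_1,b_2\ne0$. Choose $w=(0,w_2)$ with $\langle b_2,w_2\rangle=1$, and put $\mathcal G(x)=x+\langle b_1,x_1\rangle^2w$ for $x\in L$. Then $L_x=(\lambda b_1,b_2)^\perp$, where $\lambda=1-2\langle b_1,x_1\rangle$. Whether this hyperplane contains a given face does not depend on $\lambda\ne0$. Thus FCR holds at $0$, although $\mathcal G$ is not linearizable.

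## 5. Rigidity for Semidefinite Constraints

In this section $\mathcal C=\mathbb S^m_+$ with $m\ge3$; the case $m=2$ is covered by Theorem 4.1. Rigidity is invariant under congruences $X\mapsto P^TXP$. We begin with a nonlinear constraint that does satisfy CRCQ.

**Counterexample 5.1.** Let $\bar x=0\in\mathbb R^4$ and
$$\mathcal G(x)=\begin{pmatrix}x_1+x_2+x_2^2&x_3&0\\x_3&x_1&x_4\\0&x_4&x_2\end{pmatrix}.$$
RCQ holds, and $\mathcal G(x)\notin L$ when $x_2\ne0$. Regard $L_x^\perp$ as a space of quadratic forms. It is spanned by $u_1u_3$ and $u_1^2-u_2^2-au_3^2$, where $a=1+2x_2>0$ near $\bar x$. For each subspace $U\subset\mathbb R^3$,
$$\dim(L_x\cap\operatorname{span}F_U)=t(\dim U)-2+\dim\{Q\in L_x^\perp\mid Q|_U=0\}.$$
The common real zeros of the two forms are the multiples of $(1,\pm1,0)$, so the right side does not depend on $a$ when $\dim U=1$. A form that vanishes on a plane is singular, whereas $u_1^2-u_2^2-au_3^2+2\tau u_1u_3$ has determinant $a+\tau^2>0$. Hence only multiples of $u_1u_3$ contribute when $\dim U=2$. The remaining dimensions are immediate. Therefore CRCQ holds, but $\mathcal G$ is not linearizable.

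Our main theorem shows that Counterexamples 3.4 and 5.1 account for all generic nonrigid subspaces under RCQ.

**Theorem 5.2.** *Let $m\ge3$ and $1\le k<t(m)$. Let $L\subset\mathbb S^m$ be a generic $k$-dimensional subspace that contains a positive definite matrix.*

*(i) If $k\ge3$ and $(m,k)\ne(3,4)$, then $L$ is rigid. Thus a constraint with $\operatorname{Im}\nabla\mathcal G(\bar x)=L$ satisfies CRCQ if and only if it is linearizable.*

*(ii) If $k\le2$, then $L$ is not rigid.*

*(iii) If $(m,k)=(3,4)$, then $L$ contains either four or two extreme rays of $\mathbb S^3_+$. It is rigid in the first case and not in the second. Each case occurs on a nonempty open set.*

The proof requires some preparation over $\mathbb C$. Let $\mathsf S_m$ be the space of complex symmetric matrices. The matrices of rank $r$ form a smooth irreducible variety $\mathcal R_r$ of codimension $t(m-r)$. Its tangent space at $X$ consists of the bilinear forms that vanish on $\operatorname{Ker}X\times\operatorname{Ker}X$. Put
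$$\mathsf S(X):=\{Y\in\mathsf S_m\mid \operatorname{Ker}X\subset\operatorname{Ker}Y\}.$$
These spaces form a vector bundle of rank $t(r)$ over $\mathcal R_r$. For real $X\succeq0$, the space $\mathsf S(X)$ is the complexification of $\operatorname{span}F_{\operatorname{Im}X}$.

Let $M\subset\mathsf S_m$ be a subspace. A point $X\in M\cap\mathcal R_r$ is *$r$-regular* in $M$ if:

- **(R1)** $M$ is transversal to $\mathcal R_r$ at $X$; equivalently, every symmetric bilinear form on $\operatorname{Ker}X$ is the restriction of an element of $M$;
- **(R2)** $M\cap\mathsf S(X)=\mathbb CX$.

For a linear mapping $T:M\to\mathsf S_m$, consider the condition
$$TX\in M+\mathsf S(X). \tag{5.1}$$
An *$r$-certificate* for $M$ is a finite set of $r$-regular points such that (5.1) at these points forces $T(M)\subset M$. If $M\ne\mathsf S_m$, a certificate must span $M$. If (5.1) at all $r$-regular points forces $T(M)\subset M$, then by linear algebra there is a certificate with at most $t(m)\dim M$ points.

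**Lemma 5.3.** *Let $\{X_j\}$ be an $r$-certificate for $M$. Every subspace $M'$ of the same dimension sufficiently near $M$ contains points $X_j'\in\mathcal R_r$ near $X_j$, and any such points form an $r$-certificate for $M'$. Consequently, a generic subspace of that dimension has an $r$-certificate.*

*Proof.* The points $X_j'$ exist by (R1) and the implicit function theorem. Conditions (R1) and (R2) are open. By (R2), the spaces $M'+\mathsf S(X_j')$ have constant dimension, so they vary continuously. The certificate property says that the evaluation mapping
$$\operatorname{Hom}(M,\mathsf S_m/M)\to\bigoplus_j\mathsf S_m/(M+\mathsf S(X_j))$$
is injective, which is also an open condition. The set of subspaces having a certificate is constructible by Chevalley's theorem, so Fact 2.2(ii) gives the last assertion. ∎

For $e\in\mathbb C^m\setminus\{0\}$, put $\mathsf S^e:=\{X\in\mathsf S_m\mid Xe=0\}\cong\mathsf S_{m-1}$ and $M^e:=M\cap\mathsf S^e$.

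**Lemma 5.4.** *Suppose that $M^e\ne\mathsf S^e$ and that $M^e$, as a subspace of $\mathsf S^e$, has an $r$-certificate $\{X_j\}$ whose points satisfy (R1) in $M$. Then these points are $r$-regular in $M$, and (5.1) at these points forces $T(M^e)\subset M$.*

*Proof.* Since $\mathsf S(X_j)\subset\mathsf S^e$, condition (R2) holds in $M$. The points $X_j$ span $M^e$, so (5.1) gives $T(M^e)\subset M+\mathsf S^e$. Write $T|_{M^e}=\Lambda+T'$ with linear mappings $\Lambda:M^e\to M$ and $T':M^e\to\mathsf S^e$. Then
$$T'X_j\in(M+\mathsf S(X_j))\cap\mathsf S^e=M^e+\mathsf S(X_j).$$
The certificate property gives $T'(M^e)\subset M^e$. ∎

**Proposition 5.5.** *Let $m\ge3$ and $3\le k<t(m)$, and let $r$ be the largest integer with $t(r)\le t(m)-k$. Then a generic $k$-dimensional subspace of $\mathsf S_m$ has an $r$-certificate.*

*Proof.* By Lemma 5.3, one subspace $M$ with a certificate suffices for each pair $(m,k)$. Throughout, $T$ denotes a linear mapping that satisfies (5.1) at all $r$-regular points of $M$.

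*Case 1:* $k=3$, so $r=m-1$. Take $M$ generic. By Fact 2.1, it contains no nonzero matrix of rank below $m-1$, and $\det X=0$ defines a smooth curve $\Gamma\subset\mathbb P(M)$ of degree $m$. In particular, $\det|_M$ is irreducible. All points of $\Gamma$ satisfy (R1). They also satisfy (R2), because $\Gamma$ contains no line.

*Case 1.1:* $m\ge4$. For $[X]\in\Gamma$, conditions (5.1) and (R2) determine a unique class $Y(X)\in M/\mathbb CX$ with $TX-Y(X)\in\mathsf S(X)$. The tangent space of $\mathbb P(M)$ at $[X]$ is $\operatorname{Hom}(\mathbb CX,M/\mathbb CX)$, so $Y$ is a regular section of $T_{\mathbb P(M)}|_\Gamma$. By Fact 2.3, it is induced by a linear mapping $\Lambda:M\to M$.

Put $T':=T-\Lambda$. On $\Gamma$ we have $T'X\in\mathsf S(X)$, and hence $(T'X)\operatorname{adj}X=0$. The entries of this product are forms of degree $m$. Therefore $(T'X)\operatorname{adj}X=(\det X)B$ for a constant matrix $B$, which means that $T'X=BX$ on $M$.

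Let $\lambda$ be an eigenvalue of $B$, and put $D:=B-\lambda I$. The matrix $DX$ is symmetric, so every $X\in M$ maps $\operatorname{Ker}D^T$ into $\operatorname{Ker}D$. If $D\ne0$, these are nonzero proper subspaces of equal dimension. All matrices of $M$ are then block triangular in suitable bases, which contradicts the irreducibility of $\det|_M$. Thus $B=\lambda I$ and $T(M)\subset M$. This argument applies whenever $\det X=0$ defines a smooth curve of degree $m$.

*Case 1.2:* $m=3$. To a triple $(A_1,A_2,A_3)\in\mathsf S_3^3$, associate the cubic form
$$J(v):=\det[A_1v,\ A_2v,\ A_3v].$$
This defines a polynomial mapping $\mathbb C^{18}\to\mathbb C^{10}$. With matrix units $E_{ij}$, the choice $A_i=E_{ii}+\lambda(E_{jl}+E_{lj})$, where $\{i,j,l\}=\{1,2,3\}$, gives
$$J(v)=(1+2\lambda^3)v_1v_2v_3-\lambda^2(v_1^3+v_2^3+v_3^3).$$
Every smooth plane cubic is projectively equivalent to one of these Hesse forms [4]. The image of the mapping is invariant under linear substitutions and scaling, so it is dense. Hence, at a generic triple, $J$ is irreducible and the differential $dJ$ has a kernel of dimension $8$.

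Let $M$ be the span of such a triple, and identify tangent vectors with linear mappings $M\to\mathsf S_3$. For an endomorphism $\Lambda$ of $M$, we have $dJ(\Lambda)=(\operatorname{tr}\Lambda)J$. So the kernel of $dJ$ consists exactly of the traceless endomorphisms of $M$.

Suppose that $J(v)=0$ with $v\ne0$. Then $Xv=0$ for some nonzero $X\in M$. A change of basis of $M$ only rescales $J$ and $dJ(T)$, so we may take $A_1=X$. By (5.1), $(TX)v\in\operatorname{span}\{A_2v,A_3v\}$. Therefore
$$dJ(T)(v)=\det[(TX)v,\ A_2v,\ A_3v]=0.$$
It follows that $dJ(T)=\mu J$ for some $\mu\in\mathbb C$. Thus $T-\frac\mu3\operatorname{id}$ lies in the kernel of $dJ$, and $T(M)\subset M$.

*Case 2:* $4\le k\le m$, so $r=m-1$. Take a three-dimensional subspace $M_0$ with a smooth curve $\Gamma$ as in Case 1. The union of the spaces $M_0+\mathsf S(X)$ over $[X]\in\Gamma$ is a closed algebraic cone of dimension at most $t(m-1)+3=t(m)-m+3$. Hence some subspace $M_1$ of dimension $k-3$ meets it only at $0$. Put $M:=M_0\oplus M_1$. All points of $\Gamma$ are $r$-regular in $M$.

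For $[X]\in\Gamma$, we have $TX\in M_1\oplus(M_0+\mathsf S(X))$. The $M_1$-component is a section of $M_1\otimes\mathcal O(1)|_\Gamma$. By Fact 2.3, it comes from a linear mapping $\Lambda:M_0\to M_1$. Case 1.1, applied to $T|_{M_0}-\Lambda$, gives $T(M_0)\subset M$. Since $\Gamma$ is compact, the same argument applies to every three-dimensional subspace of $M$ near $M_0$. These subspaces span $M$.

*Case 3:* $m=3$ and $k\in\{4,5\}$, so $r=1$. Take $M=\{X\mid X_{11}=X_{22}=X_{33}\}$ or $M=\{X\mid X_{11}=X_{22}\}$. These spaces are spanned by the matrices $pp^T$ with $p=(1,\pm1,\pm1)$, or with $p=(1,\pm1,s)$ and $s\ne0$, respectively. The tangent vectors $pw^T+wp^T$ have arbitrary diagonals, so (R1) holds. Since $\mathsf S(pp^T)=\mathbb Cpp^T$, any basis of such matrices is a certificate.

*Case 4:* $m\ge4$ and $k\in\{m+1,m+2\}$, so $r=m-2$. Let $e_1,e_2$ be the first two coordinate vectors. By Cases 1 and 2 in order $m-1$, there are subspaces
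$$M_1\subset\mathsf S^{e_1},\quad\dim M_1=m-1,\qquad M_2\subset\mathsf S^{e_2},\quad\dim M_2=3,$$
with $r$-certificates in these ambient spaces. We shall perturb them so that $M:=M_1+M_2$ has a certificate.

If $k=m+2$, put $M_0:=\{0\}$. If $k=m+1$, use congruences within $\mathsf S^{e_1}$ and $\mathsf S^{e_2}$ to arrange that both subspaces contain $X_0=\operatorname{diag}(0,0,1,\dots,1)$, and put $M_0:=\mathbb CX_0$. Choose bases of complements so that
$$M_1=M_0\oplus\operatorname{span}\{Y_j\},\qquad M_2=M_0\oplus\operatorname{span}\{Z_j\}.$$
Each of the two families has between $2$ and $m-1$ members.

We may assume that no certificate point has kernel $\operatorname{span}\{e_1,e_2\}$. Indeed, near a certificate point $X$, the manifold $M_i\cap\mathcal R_r$ has dimension $\dim M_i-1\ge2$. By (R2), only multiples of $X$ have the same kernel as $X$. Lemma 5.3 allows us to move $X$ within this manifold.

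Now the kernel $K$ of a certificate point of $M_1$ is a plane that contains $e_1$ but not $e_2$. So every linear functional on $K$ has the form $v\mapsto w^Tv$ with $w_2=0$. As the $Z_j$ vary in $\mathsf S^{e_2}$, the vectors $Z_je_1$ range freely over $\{w\mid w_2=0\}$. An arbitrarily small perturbation of the $Z_j$ therefore ensures that:

- (a) the vectors $Z_je_1$ are linearly independent;
- (b) for each such $K$, the functionals $v\mapsto v^TZ_je_1$ span the dual of $K$.

By (a), $\dim M=k$ and $M^{e_1}=M_1$. By (R1) within $\mathsf S^{e_1}$, the space $M_1$ supplies all symmetric forms on $K$ that annihilate $e_1$. By (b), the $Z_j$ supply an arbitrary pairing with $e_1$. Hence the certificate points of $M_1$ satisfy (R1) in $M$.

By Lemma 5.3, the perturbed space $M_2$ still has a certificate with no kernel equal to $\operatorname{span}\{e_1,e_2\}$. Perturb the $Y_j$ in the same way to obtain $M^{e_2}=M_2$ and (R1) for this certificate. Take this second perturbation so small that $M_1$ retains a certificate satisfying (b). Lemma 5.4 now gives $T(M_1)\subset M$ and $T(M_2)\subset M$.

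*Case 5:* $k\ge m+3$. Then $m\ge4$, and we argue by induction on $m$. The pair $(m-1,k-m)$ satisfies the assumptions of the proposition with the same $r$. Fix $e\ne0$ and take $M$ generic. Then $M+\mathsf S^e=\mathsf S_m$, and $M^e$ is a generic subspace of $\mathsf S^e$ of dimension $k-m$. By induction it has an $r$-certificate. Also $\det|_M$ is irreducible, since its restriction to a generic three-dimensional subspace is irreducible of degree $m$.

At a certificate point of $M^e$, the sum of $M$ and the tangent space of $\mathcal R_r$ contains $M+\mathsf S^e=\mathsf S_m$. Thus Lemma 5.4 gives $T(M^e)\subset M$. By Lemma 5.3 and a congruence near the identity, we also have $T(M^{e'})\subset M$ for all $e'$ near $e$.

By (R1) within $\mathsf S^e$, a certificate point can be perturbed in $M^e$ to a matrix $X$ with kernel $\mathbb Ce$. Every singular matrix of $M$ near $X$ lies in some $M^{e'}$ with $e'$ near $e$. These matrices are Zariski dense in the irreducible hypersurface $\{\det=0\}\subset M$ of degree $m$, so they span $M$. Hence $T(M)\subset M$. ∎

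*Proof of Theorem 5.2.* (i) Let $r$ be as in Proposition 5.5, and put $s:=m-r$. We first check that
$$k-t(s)\ge2. \tag{5.2}$$
This is clear for $s=1$. For $s\ge2$, the definition of $r$ gives
$$k\ge t(m)-t(r+1)+1=t(s)+(s-1)r.$$
This proves (5.2) unless $(r,s)=(1,2)$. In that case $m=3$ and $k\in\{4,5\}$, and we have excluded $k=4$.

Let $M:=L_{\mathbb C}$. By Proposition 5.5, Fact 2.1 and (5.2), we may assume that $M$ has an $r$-certificate, that $M$ is transversal to every $\mathcal R_j$ with $j\ge1$, and that $M\cap\mathcal R_r$ is irreducible.

The affine space $\{X\in L\mid\operatorname{tr}X=1\}$ meets $\mathbb S^m_+$ in a nonempty bounded set. Its codimension is $t(m)-k+1\le t(r+1)$, with strict inequality if $r=m-1$. By Fact 2.4, $L$ contains a matrix $X^0\succeq0$ of rank $j$ with $1\le j\le r$.

In a basis adapted to $\operatorname{Im}X^0\oplus\operatorname{Ker}X^0$, consider the Schur complement $\sigma(X)=X_{22}-X_{21}X_{11}^{-1}X_{12}$. By transversality, $\sigma|_L$ is a submersion at $X^0$, with $\sigma(X^0)=0$. It therefore attains a positive semidefinite value of rank $r-j$ arbitrarily near $X^0$. Thus $L$ contains a matrix $X^1\succeq0$ of rank exactly $r$.

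The matrix $X^1$ is a smooth real point of $M\cap\mathcal R_r$, and all nearby real points of this variety are positive semidefinite. An admissible mapping $T$, extended complex linearly, satisfies (5.1) at these points. They are Zariski dense by Fact 2.2(i). On the Zariski open set of $r$-regular points, $M+\mathsf S(X)$ has constant dimension, so (5.1) is a closed condition there. Hence (5.1) holds at all $r$-regular points, and the certificate gives $T(L)\subset L$.

Now suppose that FCR holds. The preceding argument applies to $L_x$ for all $x$ near $\bar x$. Each $\beta_x(\cdot,Y)$ then takes values in $L_x\cap L_x^\perp=\{0\}$, and Proposition 3.6 shows that $\mathcal G$ is linearizable. The assertion about CRCQ follows from Lemma 3.2 and RCQ.

(ii) After a congruence, $L=\mathbb RI$ or $L=\operatorname{span}\{I,D\}$, where $D$ is diagonal with distinct entries. A diagonal matrix $Y$ lies in $\operatorname{span}F_U$ if and only if $Y_{ii}=0$ whenever $e_i\notin U$. So for diagonal-valued mappings, (2.2) reduces to the same condition for $\mathbb R^m_+$. Since $k<m$, Counterexample 3.4 applies.

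(iii) The space $L^\perp$ is a generic pencil of conics. It has four complex base points $p$, no three of which are collinear. Up to scalars, the four matrices $pp^T$ are the only rank-one elements of $L_{\mathbb C}$, and they span it. Fact 2.4 with $r=1$ shows that one base point is real. Nonreal base points occur in conjugate pairs, so four or two are real.

If four are real, Proposition 3.5 applies. Suppose that two are real. Consider the unique projective transformation that sends the real points to $(1,\pm1,0)$ and the conjugate pair to $(0,1,\pm i)$, in a fixed order. By uniqueness it commutes with conjugation, so it is real. Hence $L$ is congruent to the subspace in Counterexample 5.1 and is not rigid.

That subspace and $\{X\mid X_{11}=X_{22}=X_{33}\}$ realize the two cases. Their base points are simple, so both cases persist under perturbation. ∎

We close by returning to affine constraints, now at a nonzero matrix. After a congruence, such a constraint can be written as
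$$g(\bar x+d)=\begin{pmatrix}I_p+P(d)&B(d)\\B(d)^T&A(d)\end{pmatrix}\in\mathbb S^{p+m}_+,$$
with $p\ge1$ and linear mappings $P,B,A$. We take the Schur complement as the reduction mapping.

**Corollary 5.6.** *Let $L=\operatorname{Im}A$ be as in Theorem 5.2(i). Then CRCQ holds at $\bar x$ if and only if*
$$B(d)^TP(d)^jB(d)\in L\quad\text{for all }d\in\mathbb R^n\text{ and }0\le j<p.$$
*In particular, CRCQ fails for generic $B$, although RCQ holds.*

*Proof.* For small $d$,
$$\mathcal G(\bar x+d)=A(d)-\sum_{j\ge0}(-1)^jB(d)^TP(d)^jB(d).$$
By Theorem 5.2 and Lemma 3.2, CRCQ holds if and only if each homogeneous term lies in $L$. The Cayley–Hamilton theorem reduces this to $j<p$. The matrices $W^TW$ with $W\in\mathbb R^{p\times m}$ span $\mathbb S^m\ne L$, so the condition with $j=0$ is a nontrivial algebraic condition on $B$. ∎

Thus the failure of FCR for affine data, first observed in [8, Counterexample 3.1], is typical at these degenerate points of linear matrix inequalities.

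## 6. Concluding Remarks

For a polyhedral cone, FCR consists of finitely many rank conditions, and for an immersion all of them can hold by general position. For the cones studied here, the infinitely many conditions typically prevent the range of the derivative from moving at all. In those cases CRCQ holds exactly when the reduced constraint is linear in suitable coordinates.

Two problems remain open. The first is to classify all rigid subspaces of $\mathbb S^m$, including the nongeneric ones not covered by Proposition 3.5. The second is to treat products of second-order cones outside the assumptions of Theorem 4.3, where Counterexample 4.4 shows that nonlinear couplings between blocks can survive.
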